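\documentclass[aps,pre,onecolumn,notitlepage,nobibnotes]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Lmu}{\Lambda^{\mathrm{mu}}}
\newcommand{\ii}{\mathrm i}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Smoothed Birth-Death Dynamics in One Dimension Can Oscillate Forever\\ and Empty the Dominant Well}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Birth-death moves are a way of carrying a Langevin sampler across high energy barriers.
Pampel, Holbach, Hartung, and Valsson (arXiv:2209.00607) proposed to smooth both the current density and the target with a Gaussian kernel, which keeps the target exactly stationary. They proved convergence of the overdamped mean-field equation under a log-Sobolev inequality and a covariance condition along the solution.
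We show that the covariance condition cannot be removed, even on the real line.
There, a total positivity argument rules out spurious equilibria: under the log-Sobolev inequality, the target is the only stationary density that is bounded above and below by multiples of it.
Nevertheless, given any diffusion coefficient, birth-death rate, bandwidth, and small $\eps>0$, we construct a smooth one-dimensional log-Sobolev landscape on which some solutions start arbitrarily close to the target and never converge.
At all large times they put mass at most $\eps$ in a well whose true probability is at least $1-\eps$.
A small oscillation arises in the barrier region through a Hopf bifurcation, and its time average drives the mass of the dominant well into a neighboring well that the kernel does not resolve.
\end{abstract}

\maketitle

\section{Introduction}

Langevin dynamics samples a Gibbs distribution $\pi$ slowly when the energy landscape has several wells with high barriers between them. One remedy is to run many copies of the dynamics, to remove copies from overpopulated regions, and to duplicate copies in underpopulated ones. Lu, Lu, and Nolen~\cite{LLN} formulated this idea as a Fokker-Planck equation with a birth-death rate proportional to $\log(\rho/\pi)$, where $\rho$ is the current density. They obtained an asymptotic convergence rate that does not depend on the barriers.

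A particle method has to replace $\rho$ in this rate by a kernel estimate $K*\rho$. Pampel, Holbach, Hartung, and Valsson~\cite{PHHV} pointed out that $\pi$ is then no longer stationary, and they repaired this by using $\log(K*\rho/K*\pi)$. Their Theorem 2 gives exponential convergence to $\pi$ under two hypotheses. One is a log-Sobolev inequality for $\pi$. The other is a lower bound on a covariance along the entire unknown solution. They support it by a heuristic argument and a numerical test, and most of their simulations are one-dimensional.

In Ref.~\cite{LSW}, the authors prove global, barrier-independent convergence for the unsmoothed flow when $\rho_0/\pi$ is bounded below. For a different smoothing, they also bound the bias and treat the limit of small bandwidth on finite time intervals. Further variants of the sampler are developed in Refs.~\cite{TanLu,LIZ}. These works do not determine the long-time behavior of the equation of Ref.~\cite{PHHV} at a fixed bandwidth.

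Here we study that equation in one dimension and prove two results. The first is that a log-Sobolev target is the only stationary density comparable to it. The second is that convergence can still fail. For any prescribed parameters of the sampler, there is a log-Sobolev landscape on which solutions leave an arbitrarily small neighborhood of $\pi$ and then stay at total variation distance almost one from it. Plain Langevin dynamics converges exponentially on the same landscape. Both results concern the overdamped mean-field equation, and the landscape depends on the parameters.

The closest precedents come from population dynamics. Selection and mutation can together produce stable cycles~\cite{Hofbauer}, and so can competition and mutation among three types~\cite{Girardin}. Those examples use freely chosen interaction matrices. Here a single function $\pi$ determines both the diffusion and the competition, and the order of the real line constrains both. Our oscillator is a version of Hutchinson's delayed logistic equation~\cite{Hutchinson}, with the delay produced by a chain of compartments~\cite{MacDonald}. Reducing a Fokker-Planck equation to rate equations for its wells is a standard idea, see for example Ref.~\cite{PSV}. Non-convergence of a different mean-field Langevin system, the descent-ascent flow of a game, was recently shown in Ref.~\cite{MPV}.

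Section~\ref{sec:overview} explains the mechanism informally. Section~\ref{sec:theory} states the results and proves uniqueness. Section~\ref{sec:construction} builds the landscape, and Section~\ref{sec:dynamics} analyzes the dynamics on it. Section~\ref{sec:summary} discusses the scope of the example.

\section{Overview of the construction}\label{sec:overview}

This section is only a guide to the proofs, which do not depend on it.

\subsection{Motivation and context}

The simplest way for a sampler to fail would be to settle at a second stationary state. On the line this is impossible. The Gaussian kernel and the Green function of a one-dimensional diffusion both have only nonnegative minors, and this forces their product to have nonnegative spectrum. A counterexample must therefore keep moving. Negative feedback can sustain such motion if it acts with a delay, so we build a delay into the landscape.

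\subsection{Description of the landscape}

There are seven wells, numbered $0,\dots,6$ from left to right and separated by thin barriers. Wells $0$, $5$, and $6$ are deep and narrow. Well $0$ lies at a point $x_L$, and wells $5$ and $6$ lie almost at the same point $x_R$. Wells $1$ to $4$ are shallow. They fill the region between $x_L$ and $x_R$, and their masses are proportional to a small parameter $s$.

The birth-death rate responds most strongly to a change of mass where $K*\pi$ is smallest, which is far from the deep wells. Well $4$ has a small part of its mass there. The rest lies next to $x_R$, where a quick adjustment of the deep wells cancels its effect on $K*\rho$. As a result, the growth of well $4$ is controlled by the populations of wells $1$, $2$, $3$ and hardly at all by its own. Excess mass leaks from well $4$ through wells $3$, $2$, $1$ into well $0$. This is a delayed negative feedback, and it produces a stable cycle on the time scale $s^{-1}$.

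The cycle moves very little mass. However, the birth-death rate that it creates has a nonzero time average. The kernel cannot distinguish wells $5$ and $6$, so birth-death moves do almost nothing to restore their relative population. We attach to well $6$ a faint shelf that extends to a place where the averaged rate does not vanish. One of the two wells then has a slight but permanent advantage, and on the time scale $s^{-5/2}$ it takes over. We give almost all of the equilibrium mass to the other one.

\section{Theory}\label{sec:theory}

\subsection{The smoothed birth-death equation}

Let $U\colon\R\to\R$ be a smooth potential, measured in units of $k_{\mathrm B}T$, with Gibbs density $\pi\propto e^{-U}$. Let $K$ be the centered Gaussian kernel with bandwidth $\sigma$, and let $D,\tau_\alpha>0$. The Langevin generator is $Lf=D\pi^{-1}(\pi f')'$, and $P_t$ denotes its Markov semigroup. The equation of Ref.~\cite{PHHV} is
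\begin{equation}\label{eq:FPBD}
\partial_t\rho_t=L^*\rho_t-\tau_\alpha\Lmu(\rho_t)\rho_t,\qquad
\Lmu(\rho)=\log\frac{K*\rho}{K*\pi}-\int\rho\log\frac{K*\rho}{K*\pi}\diff x .
\end{equation}
Theorem 2 of that paper assumes that, for some $\lambda>0$ and all densities $\rho$,
\begin{equation}\label{eq:LSI}
\KL(\rho|\pi)\le\frac1\lambda\int\Big|\nabla\log\frac\rho\pi\Big|^2\rho\diff x ,
\end{equation}
and that, for some $\lambda'>-D\lambda/\tau_\alpha$ and all $t>0$,
\begin{equation}\label{eq:cov}
\mathrm{Cov}_{\rho_t}\Big(\log\frac{\rho_t}{\pi},\log\frac{K*\rho_t}{K*\pi}\Big)\ge\lambda'\KL(\rho_t|\pi).
\end{equation}
It concludes that $\KL(\rho_t|\pi)$ decays at rate $D\lambda+\tau_\alpha\lambda'$.

We call a probability density $\rho$ \emph{admissible} if $\log(\rho/\pi)$ is bounded and continuous. Admissible densities carry the metric $\|\log(\rho/\tilde\rho)\|_\infty$.

Rescaling space and time replaces $(D,\tau_\alpha,\sigma)$ by $(D/(\tau_\alpha\sigma^2),1,1)$. In all proofs we therefore take $\tau_\alpha=\sigma=1$ and leave $D>0$ arbitrary. Put
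\begin{equation}
k(x,y)=e^{-(x-y)^2/2},\qquad k*\mu(x)=\int k(x,y)\,\mu(\diff y),\qquad Af=\frac{k*(\pi f)}{k*\pi}.
\end{equation}
Then $A$ is a Markov operator, and Eq.~\eqref{eq:FPBD} is equivalent to
\begin{equation}\label{eq:u}
\partial_tu=Lu-u\phi,\qquad \phi=\log Au,\qquad \rho_t=\frac{\pi u_t}{\int\pi u_t\diff x}.
\end{equation}
In this form $\pi$ need not be normalized.

The nonlinearity is Lipschitz in the supremum norm on each set $\{M^{-1}\le u\le M\}$. Picard iteration thus gives a unique local mild solution for admissible data, and it is classical for $t>0$. Since $\|\phi\|_\infty\le\|\log u\|_\infty$, the Feynman-Kac formula and Gronwall's lemma give
\begin{equation}\label{eq:global}
\|\log u_{t+r}\|_\infty\le e^{r}\|\log u_t\|_\infty .
\end{equation}
Hence the solution is global and remains admissible.

We will use the scale function $S$, defined up to a constant by $S'=1/(D\pi)$. Its increment over an interval is called the \emph{resistance} of the interval. Since $\pi$ is integrable, $S(\pm\infty)=\pm\infty$. If $f\in C^2$ is bounded and $Lf\in L^1(\pi)$, then
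\begin{equation}\label{eq:noflux}
D\pi f'(x)\to0\qquad\text{as }x\to\pm\infty .
\end{equation}
Indeed, the limits exist, and a nonzero limit would make $f$ grow like $S$.

\subsection{Main results}

\textbf{Theorem 1.} Let $\pi$ be a smooth positive density on $\R$ that satisfies Eq.~\eqref{eq:LSI}. For all $D,\tau_\alpha,\sigma>0$, the only admissible stationary solution of Eq.~\eqref{eq:FPBD} is $\pi$.

\medskip

\textbf{Proof.} Let $\rho$ be admissible and stationary. A suitable constant multiple $u$ of $\rho/\pi$ solves $Lu=u\log Au$. With $f=u-1$ this reads
\begin{equation}
Lf=a\,Af,\qquad a=u\,\frac{\log Au}{Au-1},
\end{equation}
where the fraction equals $1$ if $Au=1$. The function $a$ is positive and bounded. By Eq.~\eqref{eq:noflux}, $\int a\,Af\,\pi\diff x=0$, so $f$ vanishes at some point $x_*$. Normalize $S(x_*)=0$. Integrating twice and using Eq.~\eqref{eq:noflux} gives
\begin{equation}\label{eq:eig}
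f=-G(a\,Af),\qquad G(x,y)=\min\{|S(x)|,|S(y)|\}\,\one_{\{S(x)S(y)>0\}},
\end{equation}
where $G$ acts as an integral operator with respect to $\pi$. We show that $-1$ is not an eigenvalue of $GaA$ on $L^2(\pi)$.

First, $A$ is bounded on $L^2(\pi)$. On $[n,n+1]$ we have $k*\pi\ge e^{-1/2}\pi([n,n+1])$, so
\begin{equation}
\int\frac{k(x,y)}{k*\pi(x)}\,\pi(x)\diff x\le e^{1/2}\sum_{n\in\mathbb Z}\ \sup_{x\in[n,n+1]}k(x,y)\le C
\end{equation}
uniformly in $y$. The bound follows from $(Af)^2\le A(f^2)$.

Second, $G$ is compact. We have $G=\mathcal H\mathcal H^*$ for the Hardy operator $\mathcal H\varphi(x)=\int_{x_*}^x\varphi\diff S$ from $L^2(\diff S)$ to $L^2(\pi)$. The operator $\one_{[-R,R]}\mathcal H$ is Hilbert-Schmidt. With $\bar\pi(x)=\pi([x,\infty))$, Muckenhoupt's inequality~\cite{Muckenhoupt} gives $\|\one_{[R,\infty)}\mathcal H\|^2\le4\sup_{x\ge R}\bar\pi(x)S(x)$ for $R>x_*$. By the Bobkov-G\"otze criterion~\cite{BG}, Eq.~\eqref{eq:LSI} implies that $\bar\pi S\log(1/\bar\pi)$ is bounded near $+\infty$. So this norm tends to zero as $R\to\infty$. The left tail is treated in the same way.

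Third, we use total positivity~\cite{Karlin,GK}. A kernel or matrix is \emph{totally nonnegative} if all its minors, with rows and columns in increasing order, are nonnegative. The Gaussian kernel has this property, and hence so does the kernel $a(x)k(x,y)/k*\pi(x)$ of $aA$. The kernel $\min\{r,r'\}$ on $(0,\infty)^2$ has it too. Every minor of $G$ is zero or a product of minors of this last kernel, so $G$ is totally nonnegative.

Let $\Pi_n$ be conditional expectations in $L^2(\pi)$ onto finite partitions of $\R$ into intervals, chosen so that $\Pi_n$ tends strongly to the identity. Since $G$ is compact,
\begin{equation}
T_n=(\Pi_nG\Pi_n)(\Pi_naA\Pi_n)\longrightarrow GaA
\end{equation}
in operator norm. On step functions each factor is a totally nonnegative matrix, because its minors are integrals of minors of the kernel. By the Cauchy-Binet formula the product is totally nonnegative. Such a matrix has only real nonnegative eigenvalues~\cite{GK}. Every nonzero eigenvalue of the compact operator $GaA$ is isolated, and is therefore a limit of eigenvalues of $T_n$. Thus $-1$ is not an eigenvalue, and Eq.~\eqref{eq:eig} gives $f=0$. \hfill$\square$

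\medskip

The next theorem shows that this unique equilibrium can be unstable, and that the resulting error can be almost as large as possible.

\medskip

\textbf{Theorem 2.} Let $D,\tau_\alpha,\sigma>0$ and $\eps\in(0,1/2)$. There are a smooth potential $U\colon\R\to\R$, whose Gibbs density $\pi$ satisfies Eq.~\eqref{eq:LSI} for some $\lambda>0$, and an interval $E$ with $\pi(E)\ge1-\eps$, such that the following holds. For every $\delta>0$ there is a nonempty open set of admissible initial densities with $\|\log(\rho_0/\pi)\|_\infty<\delta$ for which the solution of Eq.~\eqref{eq:FPBD} has both of these properties:
\begin{itemize}
\item $\rho_t(E)\le\eps$ for all sufficiently large $t$;
\item $\rho_t$ has no weak limit as $t\to\infty$.
\end{itemize}

The proof occupies Sections~\ref{sec:construction} and~\ref{sec:dynamics}. The potential does not depend on $\delta$. For the solutions in the theorem, $\KL(\rho_0|\pi)<\delta$, whereas for large $t$
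\begin{equation}
\|\rho_t-\pi\|_{\mathrm{TV}}\ge1-2\eps,\qquad \KL(\rho_t|\pi)\ge(1-\eps)\log\frac1\eps-\log2 .
\end{equation}
So Eq.~\eqref{eq:cov} fails along them, and it cannot be replaced by the assumption that $\rho_0/\pi$ is uniformly close to one. Accumulating a histogram over time does not help, because $\limsup_{t\to\infty}t^{-1}\int_0^t\rho_r(E)\diff r\le\eps$.

\medskip

\textbf{Remark 1.} Multiplying $\pi$ and $\rho_0$ by the same standard Gaussian density in $d-1$ further variables gives such solutions in every dimension $d$, for every Gaussian kernel with diagonal covariance. Indeed, $u_t$ remains a function of the first coordinate, and Eq.~\eqref{eq:LSI} tensorizes.

\medskip

\textbf{Remark 2.} Ref.~\cite{PHHV} also considers an additive correction $\Lambda^{\mathrm{ad}}$ and leaves open the stationary solutions for its centered version $\Lambda^{\mathrm{ad}}(\rho)-\int\Lambda^{\mathrm{ad}}(\rho)\rho\diff x$. The function $\Lambda^{\mathrm{ad}}(\rho)$ differs from $\log(K*\rho/K*\pi)$ by a constant in $x$. The centered version is therefore $\Lmu$, and both theorems apply to it.

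\section{Construction of the landscape}\label{sec:construction}

\subsection{A four-dimensional oscillator}

Let $\mathcal C=(-1/4,1/4)^4$. We call a smooth vector field $F$ on $\R^4$ with $F(0)=0$ an \emph{oscillator} if the following three conditions hold.
\begin{itemize}
\item[(O1)] It has a hyperbolic attracting periodic orbit $\Gamma\subset\mathcal C$.
\item[(O2)] There are a quadratic form $Q$ that takes a positive value, a compact solid ellipsoid $B\subset\mathcal C$ centered at $0$, and $c>0$ such that $\nabla Q(v)\cdot F(v)\ge c|v|^2$ on $B$.
\item[(O3)] Every forward orbit from the compact set $\Sigma=\partial B\cap\{Q\ge0\}$ stays in $\mathcal C$ and converges to $\Gamma$.
\end{itemize}
These conditions survive perturbations that vanish at $0$ and are small in $C^1([-1,1]^4)$. For (O2) this is immediate. A hyperbolic attracting cycle persists together with a fixed neighborhood that it attracts, and orbits from $\Sigma$ enter this neighborhood in bounded time. This gives (O1) and (O3).

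\medskip

\textbf{Lemma 1.} For $g$ slightly larger than $8/3$, the system
\begin{equation}\label{eq:model}
\dot y_i=y_{i+1}-y_i\quad(i=1,2,3),\qquad \dot y_4=-g(1+y_4)\,Y(y),\qquad Y(y)=y_1+y_2+y_3,
\end{equation}
is an oscillator.

\medskip

\textbf{Proof.} Write the system as $\dot y=\mathsf Ay+\frac12\mathcal B(y,y)$ with
$\mathcal B(y,\tilde y)=-g\,(y_4Y(\tilde y)+\tilde y_4Y(y))\,\mathbf e_4$. The characteristic polynomial of $\mathsf A$ is
\begin{equation}
\mathcal P(\mu)=\mu(1+\mu)^3+g(\mu^2+3\mu+3),
\end{equation}
and the $(4,4)$ entry of $(\mu-\mathsf A)^{-1}$ is $(1+\mu)^3/\mathcal P(\mu)$. At $g=8/3$ we have $\mathcal P=(\mu^2+3)(\mu^2+3\mu+8/3)$. So two eigenvalues have negative real part, and the others are $\pm\ii\omega$ with $\omega=\sqrt3$. From $\mathcal P'(\ii\omega)=-18-\frac23\ii\omega$ and $\partial_g\mathcal P(\ii\omega)=3\ii\omega$ we get $\re(\diff\mu/\diff g)=9/488>0$.

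We use the Hopf theorem in the following form~\cite[Chaps.~3 and~5]{Kuznetsov}. Let $q$ and $q^*$ be a right and a left eigenvector for $\ii\omega$ with $q^*q=1$. For a quadratic vector field, the first Lyapunov coefficient is
\begin{equation}
l_1=\frac1{2\omega}\re\,q^*\big[\mathcal B(\bar q,r)-2\mathcal B\big(q,\mathsf A^{-1}\mathcal B(q,\bar q)\big)\big],\qquad r=(2\ii\omega-\mathsf A)^{-1}\mathcal B(q,q).
\end{equation}
Suppose that the eigenvalues behave as above and $l_1<0$. Then a hyperbolic attracting cycle emerges from the origin as $g$ passes the critical value. In a small neighborhood of the origin containing this cycle, the flow is topologically equivalent to
\begin{equation}\label{eq:normal}
\dot X=(\beta+\ii)X-|X|^2X,\qquad \dot X^{\mathrm s}=-X^{\mathrm s},\qquad (X,X^{\mathrm s})\in\mathbb C\times\R^2,\quad\beta>0 .
\end{equation}

Normalize $q_4=1$. Then $-gY(q)=\ii\omega$, so $\mathcal B(q,\bar q)=0$ and $\mathcal B(q,q)=2\ii\omega\,\mathbf e_4$. The last row of the equation for $r$ gives $-gY(r)=2\ii\omega(r_4-1)$. Hence $\mathcal B(\bar q,r)=-\ii\omega(2-r_4)\,\mathbf e_4$. The resolvent entry above and its residue at $\ii\omega$ give
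\begin{equation}
r_4=\frac{2\ii\omega(1+2\ii\omega)^3}{\mathcal P(2\ii\omega)}=\frac{35+18\ii\omega}{27+14\ii\omega},\qquad
q^*_4=\frac{(1+\ii\omega)^3}{\mathcal P'(\ii\omega)}=\frac{12}{27+\ii\omega}.
\end{equation}
Thus $2-r_4=(933+4\ii\omega)/1317$ and $\ii\omega q_4^*=3(1+9\ii\omega)/61$, and
\begin{equation}
l_1=-\frac1{2\omega}\cdot\frac3{61}\cdot\frac{933-108}{1317}<0 .
\end{equation}

Fix $g$ slightly above $8/3$. Then (O1) holds, and the origin is a hyperbolic saddle. Let $Q=|y^{\mathrm u}|^2-|y^{\mathrm s}|^2$, using adapted Euclidean norms on the unstable and stable subspaces. Then (O2) holds on some ball $B_1$. Choose a much smaller ball $B$. By Eq.~\eqref{eq:normal}, an orbit from $\partial B$ stays in $\mathcal C$, and it either converges to the cycle or converges to $0$ without leaving $B_1$. In the second case $Q$ increases strictly to $0$ along the orbit, so $Q<0$ at its starting point. This proves (O3). \hfill$\square$

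\subsection{Four shallow wells}

We now define the equations that will govern the shallow wells. Given $x_L<x_R$ and $w_0>0$, put
\begin{equation}
\mathbf k(x)=\binom{k(x,x_L)}{k(x,x_R)},\qquad \mathsf K=\big(\mathbf k(x_L),\mathbf k(x_R)\big),\qquad m(x)=w_0k(x,x_L)+k(x,x_R),
\end{equation}
and
\begin{equation}
\tilde k(x,y)=k(x,y)-\mathbf k(x)^\top\mathsf K^{-1}\mathbf k(y).
\end{equation}
The matrix $\mathsf K$ is symmetric and positive definite. The kernel $\tilde k$ vanishes when either argument is $x_L$ or $x_R$. Let $\nu_1,\dots,\nu_4$ be finite measures on $[x_L,x_R]$ with masses $W_i>0$, and let $c_1,\dots,c_4>0$. For $v\in\R^4$ define
\begin{align}
\psi[v](x)&=\frac1{m(x)}\sum_{j=1}^4v_j\int\tilde k(x,y)\,\nu_j(\diff y),\label{eq:psi}\\
F_i(v)&=\frac1{W_i}\Big[c_i(v_{i-1}-v_i)+c_{i+1}(v_{i+1}-v_i)-(1+v_i)\int\psi[v]\diff\nu_i\Big],\label{eq:F}
\end{align}
with the conventions $v_0=0$ and $c_5=0$.

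\medskip

\textbf{Lemma 2.} For every $\alpha>0$ one can choose $w_0\le\alpha$, points $x_L<x_R<b$, numbers $c_i>0$, a partition of $[x_L,x_R]$ into consecutive intervals $I_1,\dots,I_4$, and measures $\nu_i$ with positive step function densities on $I_i$, such that
\begin{itemize}
\item[(a)] $F$ is an oscillator, and
\item[(b)] the linear functional $\Psi(v)=\int_{x_R}^b\psi[v]\diff x$ has a nonzero time average $\bar\Psi$ over the cycle $\Gamma$.
\end{itemize}

\textbf{Proof.} (a) We begin with atomic measures. Take $g$ from Lemma 1 and a small $\eta>0$. Let $\ell=\sqrt{2\log(1/\eta)}$, so that $k(n\ell,n'\ell)=\eta^{(n-n')^2}$. Set
\begin{gather}
x_L=-5\ell,\qquad x_R=6\ell,\qquad w_0=\eta,\qquad c_i=g\eta^{18+i}\quad(1\le i\le4),\\
\nu_i=c_i\,\delta_{-\ell}\quad(1\le i\le3),\qquad \nu_4=g\eta^{24}\delta_0+g\eta^{21}\delta_{x_R}.
\end{gather}
Then $m(0)=\eta^{26}+\eta^{36}$ and $m(-\ell)=\eta^{17}+\eta^{49}$. On $\{-\ell,0\}^2$ we have $\tilde k=k+O(\eta^{32})$. The atom at $x_R$ contributes only to $W_4$. In the coordinates $y_i=\eta^{i-4}v_i$ we obtain
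\begin{equation}
\psi[v](0)=g\eta^{-3}\big(Y(y)+O(\eta|y|)\big),\qquad \psi[v](-\ell)=O(\eta^5|y|),
\end{equation}
where the error terms are linear in $y$. With $y_0=0$, the equation $\dot v=F(v)$ becomes
\begin{align}
\dot y_i&=y_{i+1}-y_i+\eta(y_{i-1}-y_i)-(\eta^{i-4}+y_i)\,\psi[v](-\ell)\qquad(1\le i\le3),\\
(1+\eta^3)\,\dot y_4&=\eta(\eta y_3-y_4)-(1+y_4)\,\eta^3\psi[v](0).
\end{align}
The coefficients of this quadratic system converge to those of Eq.~\eqref{eq:model} as $\eta\to0$. It is therefore an oscillator for some $\eta\le\alpha$, which we now fix. So is $F$, because the linear map $y\mapsto v$ sends $\mathcal C$ into itself.

Next, cut $[x_L,x_R]$ at $-\ell-\eta'$, $-\ell$, and $-\ell+\eta'$ to obtain $I_1,\dots,I_4$. As $\eta'\to0$, each atomic measure $\nu_i$ is a weak limit of measures with positive step function densities on $I_i$. The function $\tilde k(x,y)/m(x)$ is continuous, so the coefficients of $F$ converge. Any close enough approximation satisfies (a).

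(b) Let a bar denote the average over one period of $\Gamma$. Multiply $\dot v_i=F_i(v)$ by $W_i/(1+v_i)$, sum over $i$, and average. The left side vanishes, and we get
\begin{equation}
\sum_{i=1}^4\int\psi[\bar v]\diff\nu_i+c_1\bar v_1=\sum_{i=1}^4c_i\,\overline{\left(\frac{(v_i-v_{i-1})^2}{(1+v_i)(1+v_{i-1})}\right)}>0 .
\end{equation}
Hence $\bar v\ne0$. Now $m\,\psi[\bar v]=k*\mu$, where the signed measure $\mu$ is $\sum_j\bar v_j\nu_j$ plus two atoms. The $\nu_j$ have densities on disjoint intervals, so $\mu\ne0$. Gaussian convolution is injective, so $k*\mu$ is a nonzero real analytic function. It cannot vanish on all of $(x_R,\infty)$. Therefore $\bar\Psi=\int_{x_R}^b\psi[\bar v]\diff x\ne0$ for some $b>x_R$. \hfill$\square$

\subsection{The potential}

Apply Lemma 2 with $\alpha=\eps/3$. The well to be emptied is $i_*=6$ if $\bar\Psi>0$ and $i_*=5$ if $\bar\Psi<0$. Define $w_5,w_6$ by $w_{i_*}=1-\alpha$ and $w_5+w_6=1$. Put
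\begin{equation}\label{eq:constants}
H(z)=\frac{e^{-z}-1}{w_6}-\frac{e^z-1}{w_5},\qquad Z=1+2\log\frac1\alpha,\qquad z_*=-Z\sign\bar\Psi,\qquad \kappa=\frac{\bar\Psi}{w_6H(z_*)},\qquad M=e^{Z+2}.
\end{equation}
Since $H(0)=0$ and $H'\le-2$, we have $\kappa>0$. All these quantities are now fixed, and the only free parameter is the small number $s$. The constants $c,C>0$ and those in $O(\cdot)$ may depend on the fixed quantities and on $D$. They never depend on $s$, on time, or on the solution.

Let $J=[x_L,b]$ and
\begin{equation}
\gamma_i=s^2c_i\quad(1\le i\le4),\qquad \gamma_5=s^3,\qquad \gamma_6=\kappa s^{5/2}.
\end{equation}
Start from the step function on $J$ that equals the density of $s\nu_i$ on $I_i$ and equals $s^{3/2}$ on the \emph{shelf} $[x_R,b]$. Overwrite it on nine intervals of length $s^3$, placed as follows:
\begin{itemize}
\item starting at $x_L$, the interval $E_0$ and then barrier $1$;
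\item starting at the left endpoint of $I_i$, barrier $i$, for $i=2,3,4$;
\item starting at $x_R$, barrier $5$, the interval $E_5$, barrier $6$, and the interval $E_6$, in this order.
\end{itemize}
The new value is $w_i/s^3$ on $E_i$ and $s^3\gamma_i/D$ on barrier $i$. Call the result $\pi^\circ$. Well $i$ is the part of $J$ between barriers $i$ and $i+1$, with wells $0$ and $6$ extending to the ends of $J$.

Let the \emph{nodes} $x_0<\dots<x_6$ be the midpoints of $E_0,I_1,\dots,I_4,E_5,E_6$. Given a positive function $\pi$, let $\chi_i$ be the function with $\chi_i(x_j)=\delta_{ij}$ that is affine in $S$ between consecutive nodes and constant on each side of $[x_0,x_6]$. These functions sum to one. Put
\begin{equation}
\pi_i(\diff x)=\chi_i\pi\diff x,\qquad \hat\gamma_i=\frac1{S(x_i)-S(x_{i-1})}\quad(1\le i\le6),\qquad\hat\gamma_0=\hat\gamma_7=0 .
\end{equation}

\textbf{Lemma 3.} For all small $s$ there is a smooth positive integrable function $\pi$ on $\R$ whose normalization satisfies Eq.~\eqref{eq:LSI} and which has the following properties.
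\begin{itemize}
\item[(a)] $\hat\gamma_i=\gamma_i(1+O(s))$ for $1\le i\le6$.
\item[(b)] Up to errors $O(s^2)$ against all test functions with supremum norm and Lipschitz constant at most one,
\begin{equation*}
\pi_0=w_0\delta_{x_L},\qquad\pi_i=s\nu_i\ \ (1\le i\le4),\qquad\pi_5=w_5\delta_{x_R},\qquad\pi_6=w_6\delta_{x_R}+s^{3/2}\one_{[x_R,b]}\diff x .
\end{equation*}
\item[(c)] $\int(1-\chi_i)\diff\pi_i=O(s^2)$ for all $i$. For $i=5,6$, we have $\pi(E_i)=w_i+O(s)$ and $\chi_i=1-O(s)$ on $E_i$.
\item[(d)] $\pi(J^c)\le s^6$, and $\int_0^1P_r\one_{J^c}\diff r\le s$ on $\R$.
\item[(e)] If $f\in C^2$ is bounded and $Lf\in L^2(\pi)$, then $\big|f-\sum_if(x_i)\chi_i\big|\le Cs^{-3/4}\|Lf\|_{L^2(\pi)}$ on $J$.
\end{itemize}

\textbf{Proof.} We first work with $\pi^\circ$ on $J$. Its pieces have the following masses and resistances.
\begin{center}
\begin{tabular}{l|cccc}
 & \ $E_i$\ & \ rest of $I_i$\ & \ rest of shelf\ & \ barrier $i$\ \\ \hline
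mass & $w_i$ & $O(s)$ & $O(s^{3/2})$ & $s^6\gamma_i/D$\\
resistance\ & $O(s^6)$ & $O(s^{-1})$ & $O(s^{-3/2})$ & $1/\gamma_i$
\end{tabular}
\end{center}
The rest of the shelf lies beyond $x_6$, so (a) follows. Off the barriers, $\chi_i$ differs from the indicator of well $i$ by $O(s)$, and on $E_0\cup E_5\cup E_6$ it differs by $O(s^6)$. This gives (b) and (c). For $\Delta(y)=\min_i|S(y)-S(x_i)|$, the table also gives
\begin{equation}\label{eq:Delta}
\int_J\Delta^2\pi^\circ\diff y=O(s^{-3/2}).
\end{equation}

Now keep $s$ fixed. Extend $\pi^\circ$ by its boundary values and mollify it to obtain a smooth function $\tilde\pi$ with bounded logarithm. As the mollification is removed, $\tilde\pi$ and $1/\tilde\pi$ converge in $L^1(J)$, so $\chi_i$ and $\Delta$ converge uniformly on $J$. We may therefore assume that (a), (b), (c), and Eq.~\eqref{eq:Delta} hold for $\tilde\pi$ on $J$.

Let $\Omega$ be smooth, zero on $J$, strictly increasing with the distance from $J$ on each side, and equal to $x^4$ for large $|x|$. Set $\pi=\tilde\pi e^{-n\Omega}$. Then $-\log\pi$ is a bounded perturbation of a uniformly convex function. So Eq.~\eqref{eq:LSI} holds by the Bakry-\'Emery and Holley-Stroock criteria~\cite{BGL}.

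Define $\Theta$ by $D\pi\Theta'(x)=\int_x^\infty\big(\one_{J^c}-\frac{\pi(J^c)}{\pi(J)}\one_J\big)\pi\diff y$. Its oscillation is at most
\begin{equation}
\pi(J^c)\big(S(b)-S(x_L)\big)+\int_b^\infty\frac{\pi([x,\infty))}{D\pi(x)}\diff x+\int_{-\infty}^{x_L}\frac{\pi((-\infty,x])}{D\pi(x)}\diff x .
\end{equation}
This is finite because $\Omega$ is quartic at infinity, and it tends to zero as $n\to\infty$ by dominated convergence. Dynkin's formula bounds $\int_0^1P_r\one_{J^c}\diff r$ by this oscillation plus $\pi(J^c)/\pi(J)$. Hence (d) holds for large $n$, and the tails do not affect (a), (b), or (c).

It remains to prove (e). Between two consecutive nodes, $f-\sum_if(x_i)\chi_i$ is the integral of $-\pi Lf$ against the Dirichlet Green function of that interval. This Green function is nonnegative and at most $\Delta(y)$. For $x\in[x_6,b]$, Eq.~\eqref{eq:noflux} gives
\begin{equation}
f(x)-f(x_6)=-\int_{x_6}^\infty\big(S(\min\{x,y\})-S(x_6)\big)\,Lf(y)\,\pi(y)\diff y .
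\end{equation}
The kernel here is at most $\Delta(\min\{y,b\})$, and $\Delta(b)=O(s^{-3/2})$. The interval $[x_L,x_0]$ is treated in the same way. The Cauchy-Schwarz inequality, Eq.~\eqref{eq:Delta}, and (d) now give (e). \hfill$\square$

\medskip

The potential of Theorem 2 is $U=-\log\pi$ for a sufficiently small $s$, and $E=E_{i_*}$.

\section{Dynamics on the landscape}\label{sec:dynamics}

\subsection{Reduction to the well populations}

Let $u$ solve Eq.~\eqref{eq:u} with the unnormalized function $\pi$ of Lemma 3, and write $f=u-1$. Define
\begin{gather}
a_i=\frac{\int f\diff\pi_i}{\pi_i(\R)},\qquad v=(a_1,\dots,a_4),\qquad z=\log\frac{1+a_6}{1+a_5},\\
p=\binom{p_L}{p_R}=\binom{\int f\diff\pi_0}{\int f\diff(\pi_5+\pi_6)},\qquad N(t)=\sup_{r\le t}\|f_r\|_\infty,\qquad h=s^{-7/8}.
\end{gather}
The function $D\pi\chi_i'$ is constant between nodes. Integration by parts therefore gives the exact balance law
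\begin{equation}\label{eq:balance}
\frac{\diff}{\diff t}\int u\diff\pi_i=\Phi_i-\int u\phi\diff\pi_i,\qquad
\Phi_i=\hat\gamma_i\big(f(x_{i-1})-f(x_i)\big)+\hat\gamma_{i+1}\big(f(x_{i+1})-f(x_i)\big).
\end{equation}
For $i=0$ and $i=6$, add an outer node and send it to infinity. The extra terms vanish because $u$ is bounded and $S(\pm\infty)=\pm\infty$.

The errors in the next lemma are uniform in time. Except in the last formula, they are also proportional to $N$. This is what allows initial data arbitrarily close to $\pi$.

\medskip

\textbf{Lemma 4.} Let $s$ be small. Suppose that $|p(0)|\le3sN(0)$ and that $M^{-1}\le u_t\le M$ for $t<T$, where $T\le\infty$. Then the following hold for $0<t<T$, with $N=N(t)$.
\begin{itemize}
\item[(a)] $|p|\le CsN$, $\ |\dot a_i|\le CsN$ for all $i$, and $|\dot z|\le Cs^{5/2}N$.
\item[(b)] If $t\le2h$, then $N\le2N(0)$. If $t\ge2h$, then on all of $\R$
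\begin{equation*}
\min_ia_i-Cs^{1/8}N\le f_t\le\max_ia_i+Cs^{1/8}N .
\end{equation*}
\item[(c)] If $t\ge2h$, then
\begin{equation*}
\dot v=s\big(F(v)+O(s^{1/8}N)\big),\qquad \dot z=s^{5/2}\Big(\kappa H(z)-\frac{\Psi(v)}{w_6}+O(s^{1/8})\Big).
\end{equation*}
\end{itemize}

\textbf{Proof.} Throughout, $N\le M$ and $|p|\le CN$. Since $Au\ge M^{-1}$, we also have $|\phi|\le CN$ on $\R$. By Lemma 3(d), the set $J^c$ contributes only $O(s^6N)$ to integrals of $f$ or $\phi$ against $\pi$.

\emph{Step 1: the deep wells.} By Lemma 3(b),
\begin{equation}\label{eq:moments}
\int_J|x-x_L|\diff\pi_0=O(s^2),\qquad\int_J|x-x_R|\diff\pi_5=O(s^2),\qquad\int_J|x-x_R|\diff\pi_6=O(s^{3/2}).
\end{equation}
Consequently, in the norm of $C^1(J)$,
\begin{equation}\label{eq:field}
k*\pi=m+O(s),\qquad k*(\pi f)=\mathbf k^\top p+\sum_{j=1}^4k*(f\pi_j)+O(s^{3/2}N).
\end{equation}
The sum is $O(sN)$. It follows that $\|\phi\|_{C^1(J)}\le C(|p|+sN)$ and that, on $J$,
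\begin{equation}\label{eq:linear}
\phi=\frac{k*(\pi f)}m+O\big(s^2N+s|p|+|p|^2\big).
\end{equation}
Eqs.~\eqref{eq:balance} and~\eqref{eq:moments} give $\dot p_L=-(w_0+p_L)\phi(x_L)$ and $\dot p_R=-(1+p_R)\phi(x_R)$, both up to $O(s^{3/2}N)$. Therefore
\begin{equation}\label{eq:p}
\dot p=-\mathsf R(\mathsf Kp+\xi)+O\big(s^{3/2}N+s|p|+|p|^2\big),\qquad \xi=\sum_{j=1}^4\int\mathbf k f\diff\pi_j=O(sN),
\end{equation}
where $\mathsf R=\mathrm{diag}\big(w_0/m(x_L),1/m(x_R)\big)$. Let $|p|_*=|\mathsf R^{-1/2}p|$. Since $\mathsf K$ is positive definite, $\frac{\diff}{\diff t}|p|_*\le-c|p|_*+CsN$ as long as $|p|$ is below a fixed small threshold. As $N$ is nondecreasing, this gives $|p|\le CsN$, so the threshold is never reached. In particular,
\begin{equation}\label{eq:phismall}
\|\phi\|_{C^1(J)}\le CsN .
\end{equation}
Since $\pi_i(\R)\ge cs$ and $\Phi_i=O(s^2N)$, Eq.~\eqref{eq:balance} now gives $|\dot a_i|\le CsN$.

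For $i=5,6$ we rewrite Eq.~\eqref{eq:balance} as
\begin{equation}\label{eq:log}
\frac{\diff}{\diff t}\log(1+a_i)=-\phi(x_R)+\frac{\Phi_i-\int u\,(\phi-\phi(x_R))\diff\pi_i}{(1+a_i)\,\pi_i(\R)} .
\end{equation}
The first term cancels in $\dot z$. By Eqs.~\eqref{eq:moments} and~\eqref{eq:phismall}, the integral is $O(s^3N)$ for $i=5$ and $O(s^{5/2}N)$ for $i=6$. Both fluxes $\Phi_i$ are $O(s^{5/2}N)$. This completes (a).

\emph{Step 2: $u$ is almost constant in each well.} We have $|u\phi|\le CN(s+\one_{J^c})$. Duhamel's formula and Lemma 3(d), applied on successive unit time intervals, give
\begin{equation}\label{eq:duhamel}
\|f_t-P_rf_{t-r}\|_\infty\le Cs(1+r)N\qquad(0\le r\le t).
\end{equation}
Taking $r=t\le2h$ gives $N\le N(0)+Cs^{1/8}N$, which is the first claim of (b).

Let $t\ge h$. The spectral theorem gives $\|LP_hf_{t-h}\|_{L^2(\pi)}\le CN/h$. Combining this with Lemma 3(e) and with Eq.~\eqref{eq:duhamel} for $r=h$, we get
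\begin{equation}
\Big|f_t-\sum_if_t(x_i)\chi_i\Big|\le C\big(s^{-3/4}h^{-1}+sh\big)N\le Cs^{1/8}N\qquad\text{on }J .
\end{equation}
Integrating against $\pi_i/\pi_i(\R)$ and using Lemma 3(c) shows that $f_t(x_i)=a_i+O(s^{1/8}N)$. Hence, on $J$,
\begin{equation}\label{eq:flat}
\Big|f_t-\sum_ia_i\chi_i\Big|\le Cs^{1/8}N,\qquad |f_t-a_i|\le Cs^{1/8}N+2N(1-\chi_i).
\end{equation}
For $t\ge2h$ and $0\le r\le1$, this and (a) give $f_{t-r}\le\max_ia_i(t)+Cs^{1/8}N+2N\one_{J^c}$ on $\R$. Average Eq.~\eqref{eq:duhamel} over $r\in[0,1]$ and use Lemma 3(d). This gives the upper bound in (b). The lower bound is proved in the same way.

\emph{Step 3: the birth-death rate.} For $t\ge h$ and $1\le j\le4$, Eq.~\eqref{eq:flat} and Lemma 3(b,c) give
\begin{equation}\label{eq:shallow}
k*(f\pi_j)=sv_j\,k*\nu_j+O(s^{9/8}N).
\end{equation}
Put $\tilde p=p+s\,\mathsf K^{-1}\sum_jv_j\int\mathbf k\diff\nu_j$. By Eqs.~\eqref{eq:p} and~\eqref{eq:shallow} and by (a), we have $\frac{\diff}{\diff t}\tilde p=-\mathsf R\mathsf K\tilde p+O(s^{9/8}N)$ for $t\ge h$, and $\tilde p(h)=O(sN)$. So $\tilde p=O(s^{9/8}N)$ for $t\ge2h$. Inserting this and Eq.~\eqref{eq:shallow} into Eqs.~\eqref{eq:field} and~\eqref{eq:linear}, we find
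\begin{equation}\label{eq:slaved}
\phi=s\,\psi[v]+O(s^{9/8}N)\qquad\text{on }J,\quad t\ge2h .
\end{equation}

\emph{Step 4: the reduced equations.} Let $t\ge2h$ and $1\le i\le4$. We have $a_0=O(sN)$ by (a), and $\hat\gamma_5=O(s^3)$. By Eqs.~\eqref{eq:flat} and~\eqref{eq:slaved}, the right side of Eq.~\eqref{eq:balance} equals $s^2\big(W_iF_i(v)+O(s^{1/8}N)\big)$. Dividing by $\pi_i(\R)=sW_i(1+O(s))$ gives the equation for $v$.

Next consider the integral in Eq.~\eqref{eq:log} for $i=6$. By Eqs.~\eqref{eq:moments}, \eqref{eq:phismall}, and~\eqref{eq:flat} and Lemma 3(c), replacing $u$ by $1+a_6$ changes it by $O(s^{5/2+1/8})$. Lemma 3(b), Eqs.~\eqref{eq:phismall} and~\eqref{eq:slaved}, and $\psi[v](x_R)=0$ give
\begin{equation}
\int(\phi-\phi(x_R))\diff\pi_6=s^{3/2}\int_{x_R}^b(\phi-\phi(x_R))\diff x+O(s^3)=s^{5/2}\big(\Psi(v)+O(s^{1/8})\big).
\end{equation}
Finally, $\Phi_6=\kappa s^{5/2}\big(a_5-a_6+O(s^{1/8})\big)$ and $\Phi_5=-\Phi_6+O(s^3)$. Subtracting the two cases of Eq.~\eqref{eq:log} gives the equation for $z$. \hfill$\square$

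\subsection{Proof of Theorem 2}

Let $\Gamma,Q,B,\Sigma$ belong to the oscillator $F$. Fix $e\in\R^4$ with $Q(e)>0$ and $\max_i|e_i|=1$. Fix also a compact neighborhood $\mathcal V$ of $\Gamma$ whose forward orbits stay in $\mathcal C$ and converge to $\Gamma$. Orbits from the compact set $\Sigma\cup\mathcal V$ approach $\Gamma$ uniformly. We can therefore fix $\theta>0$ such that every orbit segment of duration $\theta$ that starts in $\Sigma\cup\mathcal V$
\begin{itemize}
\item ends in the interior of $\mathcal V$,
\item has diameter at least $\frac12\diam\Gamma$, and
\item has a time average of $\Psi$ within $\kappa w_6/4$ of $\bar\Psi$.
\end{itemize}
None of these choices depends on $s$.

For $0<\zeta\le s$, consider all continuous $u_0$ with
\begin{equation}\label{eq:initial}
\Big\|u_0-1-\zeta\sum_{i=1}^4e_i\chi_i\Big\|_\infty<s\zeta .
\end{equation}
The corresponding densities $\rho_0$ form a nonempty open set, and $\|\log(\rho_0/\pi)\|_\infty\le C\zeta$. All smallness conditions on $s$ below are independent of $\zeta$. So $\zeta$ can be chosen last, in terms of $\delta$.

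By Lemma 3(b,c), we have $N(0)=\zeta(1+O(s))$, $|p(0)|\le3sN(0)$, $v(0)=\zeta(e+O(s))$, and $z(0)=O(s\zeta)$. Let $T$ be the supremum of the times up to which $M^{-1}\le u\le M$. Steps 1 and 2 are carried out for $t<T$, and Step 3 shows that $T=\infty$. By Lemma 4(a,b) and Eq.~\eqref{eq:global}, $T>t_0:=2h$, and
\begin{equation}\label{eq:t0}
N(t_0)\le C\zeta,\qquad v(t_0)=\zeta\big(e+O(s^{1/8})\big),\qquad z(t_0)=O(s\zeta),\qquad Q(v(t_0))\ge c\zeta^2 .
\end{equation}

\emph{Step 1: escape from equilibrium.} Let $R(t)=\sup_{t_0\le r\le t}(|v(r)|+|z(r)|)$. We have $|a_6-a_5|\le M|z|$ and $p=O(sN)$, so $\max_i|a_i|\le CR+CsN$. Lemma 4(b) and Eq.~\eqref{eq:t0} then give $N\le CR$.

Write $Q=Q(v(t))$. Consider the maximal time interval starting at $t_0$ on which $v$ lies in the interior of $B$ and $R^2<s^{-1/8}Q$. Both conditions hold at $t_0$. On this interval, $s^{1/8}N\le Cs^{1/16}|v|$. So (O2) and Lemma 4(a,c) give
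\begin{equation}
\dot Q\ge cs|v|^2,\qquad \frac{\diff}{\diff t}|v|^2\le Cs|v|^2\le C\dot Q,\qquad |\dot z|\le Cs^{5/2-1/16}\sqrt Q\le Cs\,\frac{\diff}{\diff t}\sqrt Q .
\end{equation}
The last inequality uses $\dot Q\ge csQ$, which follows from the first. Integrating from $t_0$ gives $|v|^2\le CQ$ and $|z|\le Cs\sqrt Q$. Since $Q$ increases, $R^2\le CQ$. For small $s$, the second condition therefore never fails first. As $Q$ grows exponentially, $v$ reaches $\partial B$ at a finite time $t_1$, unless $T$ comes first. Up to that time $z=O(s)$, and $v(t_1)\in\Sigma$.

\emph{Step 2: oscillation and drift.} Put $t_{n+1}=t_n+\theta/s$ for $n\ge1$. Suppose that $v(t_n)\in\Sigma\cup\mathcal V$. By Lemma 4(c) and Gronwall's lemma, on $[t_n,t_{n+1}]$ the path $v$ stays within $O(s^{1/8})$ of the orbit of $sF$ through $v(t_n)$. For small $s$ it follows that $v(t_{n+1})\in\mathcal V$. By induction, on every such block $\max_i|v_i|\le1/2$, and the path $v$ has diameter at least $\frac14\diam\Gamma$.

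Within a block, $z$ changes by $O(s^{3/2})$. By Lemma 4(c) and the choices of $\kappa$ and $\theta$, the values $z_n=z(t_n)$ satisfy
\begin{equation}
z_{n+1}-z_n=s^{3/2}\theta\kappa\,\big(H(z_n)-H(z_*)+\epsilon_n\big),\qquad|\epsilon_n|\le\tfrac14+O(s^{1/8})\le\tfrac12 .
\end{equation}
Recall that $H'\le-2$. If $|z_n-z_*|\ge1/3$, the last factor has the sign of $z_*-z_n$ and absolute value at least $1/6$. Since $z_1=O(s)$ and the steps are $O(s^{3/2})$, we get $|z|\le Z+1$ for all $t<T$. If $T=\infty$, we also get $|z-z_*|\le1/2$ for all large $t$.

\emph{Step 3: the bounds on $u$ persist.} Lemma 4(a) gives $a_0=O(s)$ and
\begin{equation}\label{eq:mass}
w_5(1+a_5)+w_6(1+a_6)=1+O(s).
\end{equation}
Together with $|z|\le Z+1$ and $\max_i|v_i|\le1/2$, this shows that $|\log(1+a_i)|\le Z+1+O(s)$ for all $i$. By Lemma 4(b), $\|\log u_t\|_\infty\le Z+3/2$ for all $t<T$. Since $\log M=Z+2$, Eq.~\eqref{eq:global} rules out $T<\infty$.

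\emph{Step 4: conclusion.} By Lemmas 3(b) and 4(a), both $\pi(\R)$ and $\int\pi u_t\diff x$ equal $1+w_0+O(s)$. The Gibbs probability of $E=E_{i_*}$ is therefore
\begin{equation}
\frac{1-\alpha}{1+w_0}+O(s)\ge1-3\alpha=1-\eps .
\end{equation}
Let $j$ be the other index in $\{5,6\}$. Eq.~\eqref{eq:mass} gives $1+a_j\le(1+O(s))/\alpha$. For large $t$, the choice of $z_*$ gives
\begin{equation}
1+a_{i_*}\le e^{-Z+1/2}(1+a_j)\le e^{-1/2}\alpha+O(s).
\end{equation}
By Lemma 3(c), $\int_E\pi u_t\diff x\le\int u_t\diff\pi_{i_*}+O(s)\le e^{-1/2}\alpha+O(s)$. Hence $\rho_t(E)\le\alpha\le\eps$.

Finally, for $1\le i\le4$,
\begin{equation}
\frac{1+w_0}{\pi_i(\R)}\int\chi_i\rho_t\diff x=1+v_i(t)+O(s).
\end{equation}
The path $v$ has diameter at least $\frac14\diam\Gamma$ on every block. For small $s$, the four integrals on the left therefore cannot all converge. The functions $\chi_i$ are continuous and compactly supported, so $\rho_t$ has no weak limit. \hfill$\square$

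\section{Summary and Outlook}\label{sec:summary}

On the line and under a log-Sobolev inequality, the correction of Ref.~\cite{PHHV} fully repairs the stationary problem: the target is stationary, and no other admissible density is. This does not ensure convergence. For every choice of the sampler's parameters there is such a landscape on which arbitrarily small perturbations of the target grow into a permanent oscillation that empties the dominant well. A general convergence theorem therefore needs a further hypothesis, such as Eq.~\eqref{eq:cov} or a condition relating the parameters to the landscape.

The example has clear limits. Its scales are extremely far apart, and the oscillating mass is only of order $s$. The large error is a transfer between two wells that lie well within one bandwidth of each other. It is large in total variation and in Kullback-Leibler divergence, but it moves mass only a short distance. The landscape is chosen after the bandwidth, so the example does not conflict with the double-well simulations of Ref.~\cite{PHHV}. We have also proved nothing about finite particle systems or the underdamped equation. Two natural questions remain: whether convex one-dimensional potentials exclude oscillations, and whether a one-dimensional example can displace most of the mass by many bandwidths.

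\end{document}
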